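# On The Optimality Of Exhaustive Search For Bi-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove tight conditional lower bounds on the running time of Wulff's monochromatic bi-clustering problem. Under the Exponential Time Hypothesis (ETH), an $n\times n$ binary matrix cannot be bi-clustered optimally in time $2^{o(n\log n)}$ when the number of clusters is part of the input. This matches exhaustive search. It also holds for the symmetric problem, and so separates that problem from correlation clustering, which is solvable in time $2^{O(n)}$.

We then fix the numbers $k,\ell$ of row and column clusters, with $\ell$ sufficiently large and $(\log k)^2\le\ell\le k$, and assume randomized Gap-ETH. For $m\times n$ matrices, we show that the search time $\min(k^m,\ell^n)$ for the exact problem and the sampling time $2^{O(\log k\log\ell/\epsilon^2)}$ for additive error $\epsilon$ are both optimal, up to a factor in the exponent that is independent of $k$ and $\ell$.

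# Chapter 1. Introduction

## 1.1 Background

There are about $k^n$ ways to assign $n$ objects to $k$ clusters, but ordinary clustering does not require trying them all. If the cost is a sum of efficiently computable costs of single clusters, dynamic programming over subsets finds an optimum in time $3^n\mathrm{poly}(n)$, whatever $k$ is. For discrete $k$-median, Fomin et al. [6] reduce the base to $1.89$. In bi-clustering, the cost of a row cluster depends on the entire partition of the columns. We ask whether a comparable saving is still possible.

Wulff [15] introduced the monochromatic cost function and studied its NP-hardness and approximability. Wulff, Urner and Ben-David [16] continued this work. Feige [5] proved NP-hardness of the related hypercube 2-segmentation problem, and Fomin, Golovach and Panolan [7] studied related matrix approximation problems parameterized by the number of errors. We know of no earlier lower bound that excludes a $2^{O(n)}$ algorithm for monochromatic bi-clustering.

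Bounds of this strength are known for other problems. Under ETH, Traxler [14] showed that constraint satisfaction with $n$ variables over $d$ values needs time $d^{\Omega(n)}$, and Cygan et al. [3] showed that subgraph isomorphism needs time $n^{\Omega(n)}$.

The closest work on approximation concerns free games. For a game with a table of size $S$, Aaronson, Impagliazzo and Moshkovitz [1] gave an $S^{O(\log S/\epsilon^2)}$ algorithm and an $S^{\tilde\Omega(\log S/\epsilon)}$ lower bound under ETH. Golowich [9] recently raised the lower bound to $S^{(\log S/\epsilon^2)^{1-c}}$. These bounds concern arbitrary payoff tables, and their losses hide any factor that depends only on a fixed number of answers. In bi-clustering, a row and a column interact through a single input bit, and the solver chooses the table of block labels.

## 1.2 Monochromatic Bi-clustering

The input is an $m\times n$ binary matrix. We partition its rows into at most $k$ clusters and its columns into at most $\ell$ clusters. The *agreement* is the fraction of entries that equal the majority value of their block, and the goal is to maximize it.

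### 1.2.1 Motivation

For fixed $k,\ell$, the exact problem can be solved by enumerating the partitions of one side. Wulff's approximation scheme enumerates the partitions of a sample instead. For $k=\ell$ and constant failure probability, it examines $2^{O(\log k\cdot\log(k/\epsilon)/\epsilon^2)}$ sample partitions for each table of block labels. Her thesis closes by calling for faster algorithms. We determine how far these two searches can be shortened.

### 1.2.2 Relation To Correlation Clustering

In the *symmetric* problem, the matrix is symmetric and the two partitions must coincide. Wulff observed that correlation clustering [2] with $k$ clusters is obtained by prescribing one label for the diagonal blocks and the other label elsewhere. Up to a constant, its cost is a sum over single clusters, so the $3^n$ algorithm applies. We show that under ETH, letting the labels vary makes the problem strictly harder.

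### 1.2.3 The Contribution of This Work

1. Under ETH, with $k=\ell$ part of the input, neither the general nor the symmetric problem can be solved in time $2^{o(n\log n)}$ (Theorem 2.2.1). Trying all pairs of partitions takes time $2^{O(n\log n)}$.
2. Under randomized Gap-ETH, there is a constant $\gamma>0$ with the following property. For every fixed pair with $\ell$ sufficiently large and $(\log k)^2\le\ell\le k$, the exact problem cannot be solved in time $(k^m+\ell^n)^\gamma\,\mathrm{poly}(mn)$. Nor can additive error $\epsilon$ be achieved in time $2^{\gamma\log k\log\ell/\epsilon^2}\mathrm{poly}(mn)$ (Theorem 3.2.1).

Two of our tools are borrowed. Hadamard matrices are used to cancel unwanted contributions in [5, 13], and packing many variables into one is the device of [3, 14]. The difficulty here is to control the freely chosen labels while increasing the dimensions by only a constant factor.

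Chapters 2 and 3 prove the two results. Chapter 4 records the algorithms that match the second result, and Chapter 5 concludes.

## 1.3 Preliminaries

Logarithms are to base 2, and binary entries are written $\pm1$. Intermediate matrices may have other real entries. Clusters may be empty.

**Definition 1.3.1.** A *solution* for an $m\times n$ matrix $M$ consists of maps $f:[m]\to[k]$ and $g:[n]\to[\ell]$, together with a *label matrix* $L\in\{\pm1\}^{k\times\ell}$. Its *score* is $\sum_{x,y}M(x,y)L(f(x),g(y))$. The maximum score is denoted by $\mathrm{OPT}(M)$.

For given row and column partitions $P,Q$, the best label matrix scores
$$\mathrm{val}(M;P,Q)=\sum_{R\in P}\sum_{C\in Q}\Big|\sum_{x\in R,\,y\in C}M(x,y)\Big|.$$
When $M$ is binary, the agreement is $\frac12+\mathrm{val}(M;P,Q)/(2mn)$.

**Claim 1.3.2.**

1. *The quantity $\mathrm{val}$ is subadditive in $M$ and does not decrease when a partition is refined.*
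2. *If the entries lie in $[-1,1]$, moving one row changes $\mathrm{val}$ by at most $2n$.*
3. *Some optimal solution keeps identical rows together and identical columns together.*

*Proof.* The first two parts follow from the triangle inequality. For the third, fix $g$ and $L$ in an optimal solution. The score is then a sum over rows, so identical rows can all use the same best cluster. Now do the same for the columns. ∎

ETH [10] asserts that 3-SAT on $N$ variables requires time $2^{\Omega(N)}$. We use it through the following result.

**Theorem 1.3.3** (Cygan et al. [3]). *Under ETH, no algorithm decides in time $\nu^{o(\nu)}$ whether a given graph is isomorphic to a subgraph of a given graph on $\nu$ vertices.*

We use Gap-ETH [4, 11] in its bounded occurrence form. This follows from the usual form by the linear size reduction of [12].

**Hypothesis 1.3.4** (Randomized Gap-ETH). *There are constants $\delta,\eta>0$ and an integer $\Delta\ge3$ for which no bounded error randomized algorithm solves the following problem in time $O(2^{\eta N})$. The input is a 3-CNF formula with $N$ clauses, in which each variable occurs at most $\Delta$ times. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\delta N$ clauses.*

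We also use McDiarmid's inequality. If $F$ is a function of $t$ independent variables, and changing one variable changes $F$ by at most $s$, then
$$\Pr[\,|F-\mathbb EF|>\lambda\,]\le2\exp\big(-2\lambda^2/(ts^2)\big).\tag{1}$$

# Chapter 2. Hardness Result

We reduce from subgraph isomorphism. A solution to that problem is a bijection, whereas bi-clustering places no constraint on cluster sizes. We create such a constraint by means of ties. A cluster will contain a set of rows that cancel on certain columns. One additional row decides all of these ties, while a second additional row gains nothing from them.

## 2.1 Construction of $M$

Let $F$ be the pattern graph and $F'$ the host graph, with $|V(F)|\le|V(F')|$. Add isolated vertices until both have $\nu$ vertices, where $\nu$ is the least power of two that is at least $\max(4,|V(F')|)$. This preserves the answer. Put $n=4\nu$.

**The matrices $G$ and $G'$.** Let $A_F$ be the adjacency matrix of $F$. With blocks of sizes $\nu,\nu,2\nu$, define
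$$D_F=\begin{pmatrix}A_F&I&\mathbf 1\\ I&I&0\\ \mathbf 1&0&0\end{pmatrix},$$
where $\mathbf 1$ denotes a block of ones. Obtain $G$ and $G'$ from $D_F$ and $D_{F'}$ by replacing each $0$ with $-1$. For permutations $\pi,\sigma$ of $[n]$, let
$$\mathrm{al}(\pi,\sigma)=\sum_{a,b}G(a,b)\,G'(\pi a,\sigma b).$$

**The core $\Gamma$.** Let $h=100$. For each $i\in[n]$, create a *centre* consisting of $h$ positive rows and $h$ negative rows. For each $a\in[n]$, create one *light* row. These are the $r=201n$ *core rows*. The columns of $\Gamma$ are indexed in the same way, and its entries are as follows.

- Between members of centres $i$ and $j$, the entry is $G'(i,j)$.
- Between light indices $a$ and $b$, the entry is $G(a,b)$.
- Between a member of a centre and a light index, the entry is the sign of that member.

**The probes.** Let $e_1,\dots,e_n,e'_1,\dots,e'_n$ be the rows of a Hadamard matrix of order $2n$. Each core row receives a vector made of nine segments.

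- A member of centre $i$ receives eight copies of $e_i$, followed by $e_i$ if it is positive and by $-e_i$ if it is negative.
- Light row $a$ receives nine copies of $e'_a$.

Repeat each vector $\rho=25\cdot201^2$ times. This gives an $r\times w$ matrix $A$ with $w=18\rho n$. Put
$$M_0=\begin{pmatrix}\Gamma&A\\A^T&\mathbf 1\end{pmatrix}.$$
Its last $w$ rows and columns are the *probes*. Divide the rows of $M_0$ into *groups* numbered $1,\dots,w+1$. The core is one group, and each probe is a group by itself.

**The anchors.** Let $p$ be the least power of two with $p\ge r+w$, and let $H$ be the symmetric Sylvester–Hadamard matrix of order $p$. For each $i\in[p]$, add a new group of $\mu=8\cdot201$ *anchor* rows, and add the corresponding columns.

The entry between anchors of indices $i$ and $j$ is $H(i,j)$. The entry between a row of $M_0$ in group $g$ and an anchor column of index $j$ is $-H(g,j)$. The remaining entries are determined by symmetry.

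The result is a symmetric binary matrix $M$ of order $O(\nu)$. We set $k=\ell=n+w+p$.

## 2.2 Reduction Proof

**Theorem 2.2.1.** *Under ETH, no algorithm, given an $N\times N$ binary matrix and an integer $k$, finds an optimal $k\times k$ monochromatic bi-clustering in time $2^{o(N\log N)}$. The same holds for the symmetric problem.*

We analyze the construction one layer at a time. Write $|D|$ for the number of ones in a matrix $D$, and put $\tau=n^2-2(|D_{F'}|-|D_F|)$.

**Lemma 2.2.2.** *If $F$ embeds in $F'$, then $\mathrm{al}(\pi,\pi)=\tau$ for some $\pi$. Otherwise $\mathrm{al}(\pi,\sigma)<\tau$ for all $\pi,\sigma$.*

*Proof.* Counting disagreements gives
$$\mathrm{al}(\pi,\sigma)=\tau-4\,\big|\{(a,b):D_F(a,b)=1,\ D_{F'}(\pi a,\sigma b)=0\}\big|.$$
Given an embedding, apply it in the first two blocks and apply the identity in the third. The set above is then empty.

Conversely, suppose that the set is empty. Then $\pi$ maps each row to a row whose sum is at least as large. In both matrices, the row sums in the three blocks are at least $2\nu+1$, exactly $2$, and exactly $\nu$. Hence $\pi$ preserves the blocks, and so does $\sigma$.

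Let $\pi_i,\sigma_i$ be their restrictions to block $i$. The three identity matrices force $\pi_1=\sigma_2=\pi_2=\sigma_1$. The top left block now shows that $\pi_1$ is an embedding. ∎

For a partition $P$ of the core rows into $n$ clusters, define
$$\Phi(P)=\sum_{R\in P}\Big\|\sum_{x\in R}A(x,\cdot)\Big\|_1,\qquad \Phi^*=2\rho n^2(16h+1).$$
Call a cluster *ideal* if it consists of one whole centre and one light row.

**Lemma 2.2.3.** *If $\beta$ clusters of $P$ are not ideal, then $\Phi(P)\le\Phi^*-2\rho n\beta/25$. If $\beta=0$, then $\Phi(P)=\Phi^*$.*

*Proof.* Consider a cluster with $s$ light rows and with $c_i$ members of centre $i$, whose signs sum to $d_i$. Its contribution to $\Phi$ is $2\rho n\varphi$, where
$$\varphi=8\Big\|\sum_i c_ie_i+\sum_a e'_a\Big\|+\Big\|\sum_i d_ie_i+\sum_a e'_a\Big\|.$$
Here $a$ ranges over the light rows of the cluster, and $\|\cdot\|$ is the average absolute value of a coordinate.

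For an ideal cluster, orthogonality gives $\|2he_i+e'_a\|=2h$, so $\varphi=16h+1$.

For a general cluster, put
$$X=\sum_i c_i^2+s,\qquad \kappa=\frac1h\sum_i c_i(2h-c_i).$$
We have $|d_i|\le\min(c_i,2h-c_i)\le c_i(2h-c_i)/h$. By orthogonality and Cauchy–Schwarz,
$$\varphi\le8\sqrt X+\sqrt{\textstyle\sum_i d_i^2+s}\le 8\sqrt X+\kappa+\sqrt s.$$
Substitute the identities
$$8\sqrt X=8h+4\sum_i c_i-2\kappa+\frac{2s}h-\frac2h(\sqrt X-2h)^2,\qquad \sqrt s=\frac{s+1}2-\frac{(\sqrt s-1)^2}2.$$
This gives
$$\varphi\le\Big(8h+4\sum_i c_i+\frac{s+1}2\Big)-\Big(\kappa+\frac2h(\sqrt X-2h)^2+\frac{(\sqrt s-1)^2}2-\frac{2s}h\Big).$$

For an ideal cluster, the first bracket equals the exact value $16h+1$ found above. Over all $n$ clusters, the first brackets sum to $n(16h+1)$. It therefore suffices to show that the second bracket is at least $1/25$ for every cluster that is not ideal.

1. If $s=0$, it is at least $1/2$.
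2. If $s\ge2$, then $(\sqrt s-1)^2/2\ge0.04s$, so it is at least $0.02s\ge1/25$.
3. If $s=1$ and some $c_i\notin\{0,2h\}$, then $\kappa\ge1$, so it is at least $0.98$.
4. Otherwise $s=1$ and the cluster contains either no centre or at least two whole centres. Then $X=1$ or $X\ge8h^2$, so $\frac2h(\sqrt X-2h)^2\ge1$. The bracket is again at least $0.98$. ∎

Let $V$ be the maximum of $\mathrm{val}(\Gamma;P,Q)+\Phi(P)+\Phi(Q)$ over partitions $P,Q$ of the core into $n$ clusters.

**Lemma 2.2.4.** $V=2\Phi^*+4h^2n^2+\max_{\pi,\sigma}\mathrm{al}(\pi,\sigma)$.

*Proof.* If $P$ has $\beta$ clusters that are not ideal, then together they contain exactly $\beta$ whole centres and $\beta$ light rows. We can make them ideal by moving at most $201\beta$ rows. This lowers $\mathrm{val}(\Gamma;P,Q)$ by at most
$$2r\cdot201\beta=2\rho n\beta/25.$$
By Lemma 2.2.3, it raises $\Phi(P)$ by at least as much. The same applies to $Q$, so the maximum is attained with all clusters ideal.

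Such partitions correspond to permutations $\pi,\sigma$ that match light indices to centres. The block containing light row $a$ and light column $b$ has absolute sum
$$|4h^2G'(\pi a,\sigma b)+G(a,b)|=4h^2+G(a,b)G'(\pi a,\sigma b).$$
Summing over $a$ and $b$ proves the lemma. ∎

**Lemma 2.2.5.** *Let $B$ be the number of entries of $M$ outside $M_0$. Then $\mathrm{OPT}(M)=B+w^2+V$.*

*Proof.* Given partitions $P,Q$ of the core into $n$ clusters, make every other group a cluster of its own. All blocks outside $M_0$ are then constant, and the value is
$$B+w^2+\mathrm{val}(\Gamma;P,Q)+\Phi(P)+\Phi(Q).\tag{2}$$
This proves the lower bound.

For the upper bound, let $P,Q$ be arbitrary partitions of the rows and columns of $M$ into $k$ clusters. Give anchor rows weight $1/2$ and all other rows weight $1$. Let $Z$ be zero outside the anchor columns, and on those columns let it equal $M$ with each row multiplied by its weight. Extending $M_0$ by zeros, we have $M=M_0+Z+Z^T$.

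In each nonempty row cluster, choose a group of largest weight within that cluster and call it the *owner*. The rows of the cluster from other groups are *strays*. Let $d$ be the total number of stray rows, and define $d'$ in the same way for columns.

On the anchor columns, rows from different groups have nonpositive inner product. Suppose that group $g$ has weight $c_g$ in a cluster $R$, and put $c=\sum_gc_g$ and $c^*=\max_gc_g$. Then
$$\Big\|\sum_{x\in R}Z(x,\cdot)\Big\|_1\le\mu p\sqrt{\textstyle\sum_gc_g^2}\le\mu p\sqrt{cc^*}\le\mu p\Big(c-\frac{c-c^*}2\Big).$$
The total weight of all rows is $B/(2\mu p)$, and each stray weighs at least $1/2$. Thus $\mathrm{val}(Z;P,Q)\le B/2-\mu pd/4$. Treating $Z^T$ in the same way gives
$$\mathrm{val}(M;P,Q)\le\mathrm{val}(M_0;P,Q)+B-\mu p(d+d')/4.\tag{3}$$

We claim that at most $n+d$ clusters meet the core. Let $d_1$ be the number of strays outside the core. Each of the $w+p$ groups other than the core either owns a cluster or consists of strays, so the core owns at most $n+d_1$ clusters. Every other cluster that meets the core contains one of the remaining $d-d_1$ strays. This proves the claim.

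Restrict $P$ to $M_0$ and split off the probes as singletons. This does not lower the value. Next, keep the $n$ largest core clusters and move all other core rows into them. At most $d$ clusters are dissolved, each of size at most $r/n=201$. The value therefore drops by at most $2p\cdot201d=\mu pd/4$.

After the same changes to $Q$, the value of $M_0$ is at most $w^2+V$. Hence
$$\mathrm{val}(M_0;P,Q)\le w^2+V+\mu p(d+d')/4,$$
and (3) completes the proof. ∎

*Proof of Theorem 2.2.1.* Let $T=B+w^2+2\Phi^*+4h^2n^2+\tau$. If $F$ does not embed in $F'$, the lemmas give $\mathrm{OPT}(M)<T$. If it does, use the ideal partition given by the permutation $\pi$ of Lemma 2.2.2 for both rows and columns. By (2), this yields a symmetric bi-clustering of value $T$.

An optimal solution to either version of the problem therefore decides the instance. The matrix $M$ is constructed in polynomial time and has order $O(\nu)$, so Theorem 1.3.3 applies. ∎

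# Chapter 3. Hardness For Fixed Values

Fix $k$ and $\ell$ with $\max(\ell_0,(\log k)^2)\le\ell\le k$, where $\ell_0$ is a sufficiently large constant. In this chapter, constants, including those hidden by $O$, $\Omega$ and $\Theta$, depend only on $\delta,\eta,\Delta$. The number $N$ of clauses is assumed large in terms of $k$ and $\ell$. "With high probability" means with probability tending to 1 as $N\to\infty$.

Put
$$a=\Big\lfloor\frac{\log k}{2\Delta}\Big\rfloor=\Theta(\log k),\qquad b=\Big\lfloor\frac{\log\ell}4\Big\rfloor=\Theta(\log\ell).$$
The cluster of a row will record $a$ local assignments. The cluster of a column will record the signs of $b$ random sums, which tend to be larger in absolute value when the local assignments are consistent.

We first work with a prescribed label matrix and allow zero entries. We then force that label matrix, and finally remove the zeros.

## 3.1 Construction of $W$

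Take a formula as in Hypothesis 1.3.4. We may assume that every variable occurs and that no clause repeats a variable. Its clause–variable incidence graph has between $N$ and $4N$ vertices, at most $3N$ edges, and maximum degree at most $\Delta$. Since the graph is bipartite, we can properly colour its edges with $\Delta$ colours in polynomial time. Each colour is used at most $N$ times.

Give every vertex $v$ a nonempty set $A_v\subseteq\{\pm1\}^\Delta$.

- For a variable, $A_v$ consists of the two constant vectors.
- For a clause, $A_v$ consists of the vectors that satisfy it, where coordinate $c$ is the value of the variable joined to it by colour $c$.

A *valuation* $z$ chooses a vector $z_v\in A_v$ for every $v$. An edge $uv$ of colour $c$ is *good* if $z_u(c)=z_v(c)$. In the satisfiable case, some valuation makes all edges good. In the other case, every valuation leaves at least $\delta N$ edges that are not good.

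**Slots and buckets.** Give each edge an independent uniform *slot* in $\mathbb Z_a$ and *bucket* in $[b]$. Let $E_{c,t,\beta}$ be the set of edges with colour $c$, slot $t$ and bucket $\beta$.

For a vertex $v$, let $t_c(v)$ and $\beta_c(v)$ be the slot and bucket of its edge of colour $c$. If it has no such edge, use fresh uniform values. The *position* of $v$ is $t_1(v)$, and its *type* is
$$\big(A_v,\ (t_c(v)-t_1(v))_{c\in[\Delta]},\ (\beta_c(v))_{c\in[\Delta]}\big).$$
We write a general type as $\theta=(A,(s_c),(\beta_c))$. There are at most $2^{2^\Delta}(ab)^\Delta$ possible types.

**Rows.** Let $n(\theta,p)$ count the vertices of type $\theta$ and position $p$. Create $\max_p n(\theta,p)$ rows of type $\theta$. Distribute the vertices of that type among them, with at most one vertex of each position in a row. Let $m_0$ be the total number of rows.

**Columns.** For each *column type* $(c,t)\in[\Delta]\times\mathbb Z_a$, create $q=\lceil C_1N/(ab)\rceil$ columns, where $C_1$ is a constant chosen below. There are $n_0=\Delta aq=\Theta(N/b)$ columns.

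**Entries.** For each column $y$ of type $(c,t)$ and each edge $e=uv$ of colour $c$ and slot $t$, draw an independent uniform sign $\xi_{y,e}$. Write it in column $y$ in the rows holding $u$ and $v$. All other entries of $W$ are zero.

No entry is written twice. Indeed, in a row of type $(A,(s_c),(\beta_c))$, an endpoint of such an edge must have position $t-s_c$. The row holds at most one vertex at that position, and this vertex has at most one edge of colour $c$.

**Labels.** A row label of type $\theta=(A,(s_c),(\beta_c))$ is a pair $(\theta,\zeta)$ with $\zeta\in A^{\mathbb Z_a}$. A column label of type $(c,t)$ is a triple $(c,t,\sigma)$ with $\sigma\in\{\pm1\}^b$. Define
$$L\big((\theta,\zeta),(c,t,\sigma)\big)=\sigma(\beta_c)\,\zeta_{t-s_c}(c).$$
We include all possible types, so $L$ does not depend on the formula. For $\ell_0$ large, the number of row labels is at most
$$2^{2^\Delta}(\log k)^{2\Delta}\sqrt k\le k/2.$$
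The number of column labels is $\Delta a2^b\le\ell^{3/4}/2\le\ell/2$.

Let $\mathrm{TOPT}$ be the best score for $W$ with this label matrix, when each row and each column must take a label of its own type.

## 3.2 Reduction Proof

**Theorem 3.2.1.** *Assume randomized Gap-ETH. There are constants $\gamma>0$ and $\ell_0$ such that, for all fixed $k,\ell$ with $\max(\ell_0,(\log k)^2)\le\ell\le k$, no bounded error randomized algorithm for $k\times\ell$ monochromatic bi-clustering of $m\times n$ binary matrices does either of the following.*

1. *It finds an optimal partition in time $(k^m+\ell^n)^\gamma\,\mathrm{poly}(mn)$.*
2. *Given $\epsilon>0$, it finds a partition whose agreement is within $\epsilon$ of the optimum in time $2^{\gamma\log k\log\ell/\epsilon^2}\,\mathrm{poly}(mn)$.*

*The polynomials may depend on $k$ and $\ell$.*

**Lemma 3.2.2.** *With high probability, $N/a\le m_0\le5N/a$, and $|E_{c,t,\beta}|\le2N/(ab)$ for all $c,t,\beta$.*

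*Proof.* The position of a vertex is uniform and independent of its type, so $\mathbb E\,n(\theta,p)$ does not depend on $p$. The data of nonadjacent vertices are independent, so $n(\theta,p)$ has variance $O(N)$. Similarly, $|E_{c,t,\beta}|$ has mean at most $N/(ab)$ and variance $O(N)$.

The number of these counts does not depend on $N$. By Chebyshev's inequality, with high probability all of them are within $N^{2/3}$ of their means. This gives the bound on $|E_{c,t,\beta}|$, and also $m_0\le4N/a+o(N)$. Finally, each row holds at most $a$ vertices, so $m_0\ge N/a$. ∎

Fix slots and buckets for which these bounds hold. Let $\psi(s)$ be the expected absolute value of a sum of $s$ independent uniform signs. We use the standard estimate $\psi(s)=\sqrt{2s/\pi}+O(1)$. Define
$$T=2q\sum_{c,t,\beta}\psi(|E_{c,t,\beta}|),\qquad D=\frac{\delta q\sqrt{Nab}}8.$$

**Lemma 3.2.3.** *For a sufficiently large constant $C_1$, the following hold with high probability.*

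1. *In the satisfiable case, $\mathrm{TOPT}\ge T-D$. In the other case, $\mathrm{TOPT}\le T-3D$.*
2. *In both cases, $\mathrm{TOPT}\ge0$ and $\mathrm{OPT}(W)\le N^{7/4}$.*

*Proof.* A choice of row labels defines a valuation: the vertex at position $p$ in a row labelled $(\theta,\zeta)$ receives $\zeta_p$. Every valuation arises in this way. A column $y$ labelled $(c,t,\sigma)$ then contributes
$$\sum_\beta\sigma(\beta)\sum_{e=uv\in E_{c,t,\beta}}\xi_{y,e}\big(z_u(c)+z_v(c)\big).$$
Optimizing $\sigma$ in each column shows that $\mathrm{TOPT}=\max_zF(z)$, where
$$F(z)=\sum_{c,t}\ \sum_{y\text{ of type }(c,t)}\ \sum_\beta\Big|\sum_{e=uv\in E_{c,t,\beta}}\xi_{y,e}\big(z_u(c)+z_v(c)\big)\Big|\ \ge0.$$

If $g_{c,t,\beta}$ edges of $E_{c,t,\beta}$ are good, then $\mathbb EF(z)=2q\sum\psi(g_{c,t,\beta})$. This equals $T$ when all edges are good. If at least $\delta N$ edges are not good, then
$$\sum_{c,t,\beta}\Big(\sqrt{|E_{c,t,\beta}|}-\sqrt{g_{c,t,\beta}}\Big)\ge\frac{\delta N}{2\sqrt{2N/(ab)}}.$$
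Since $1/\sqrt\pi>1/2$, for large $N$ we obtain
$$\mathbb EF(z)\le T-q\Big(\frac{\delta\sqrt{Nab}}{\sqrt\pi}-O(ab)\Big)\le T-4D.$$

There are at most $3qN$ random signs, and changing one of them changes $F(z)$ by at most $4$. By (1),
$$\Pr[\,|F(z)-\mathbb EF(z)|>D\,]\le2\exp(-C_1\delta^2N/1536).$$
For large $C_1$, a union bound over the at most $2^{4\Delta N}$ valuations proves part 1.

It remains to bound $\mathrm{OPT}(W)$. The score of a fixed unrestricted solution has mean zero. It depends on $O(N^2)$ signs, each of which changes it by at most $4$. By (1), it exceeds $N^{7/4}$ with probability $\exp(-\Omega(N^{3/2}))$. There are only $2^{k\ell}k^{m_0}\ell^{n_0}=2^{O(N)}$ solutions, so a union bound applies again. ∎

We next extend $L$ so that it occupies all the available clusters.

**Lemma 3.2.4.** *The matrix $L$ extends to a matrix $L^*\in\{\pm1\}^{k\times\ell}$ with the following properties, where each new index is given a new type of its own.*

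1. *The rows are distinct, and the columns are distinct.*
2. *There is a set $J$ of at least $\ell/5$ columns on which rows of the same type agree, while rows of different types have inner product at most $|J|/2$.*
3. *There is a set $I$ of at least $k/5$ rows with the analogous property for columns.*

*Proof.* Choose disjoint sets $J,J'$ of $\lfloor\ell/4\rfloor$ new columns each, and disjoint sets $I,I'$ of $\lfloor k/4\rfloor$ new rows each. Fill in the new entries uniformly at random, subject to rows of the same type agreeing on $J$ and columns of the same type agreeing on $I$. These two sets of constraints involve disjoint entries.

Two rows coincide on $J'$ with probability $2^{-|J'|}$. By (1), two rows of different types violate part 2 with probability at most $2e^{-|J|/8}$. The same estimates apply to columns, so the total failure probability is at most
$$3k^2e^{-\ell/40}+3\ell^2e^{-k/40}.$$
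Since $\ell\le k\le2^{\sqrt\ell}$, this is less than 1 when $\ell_0$ is large. ∎

The matrix $L^*$ does not depend on the formula, so the reduction may store it.

Extend $W$ to a matrix $W'$ as follows. For each $i\in[k]$, add $\mu=\lceil25m_0/k\rceil$ identical anchor rows. For each $j\in[\ell]$, add $\nu=\lceil25n_0/\ell\rceil$ identical anchor columns.

- Between anchors of indices $i$ and $j$, the entry is $L^*(i,j)$.
- Between a row of $W$ of type $\theta$ and an anchor column of index $j\in J$, the entry is the common value of $L^*(i,j)$ over the labels $i$ of type $\theta$. For $j\notin J$, the entry is zero.
- The entries between anchor rows and columns of $W$ are defined analogously, using $I$.

The matrix $W'$ has $m_1=O(N/a)$ rows and $n_1=O(N/b)$ columns. Let $B$ be the number of its nonzero entries outside $W$.

**Lemma 3.2.5.** *If part 2 of Lemma 3.2.3 holds, then $\mathrm{OPT}(W')=B+\mathrm{TOPT}$.*

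*Proof.* Use the label matrix $L^*$, place each anchor in the cluster of its index, and use an optimal typed solution on $W$. This matches every nonzero entry outside $W$. Hence $\mathrm{OPT}(W')\ge B+\mathrm{TOPT}\ge B$.

Conversely, take an optimal solution that keeps identical rows together and identical columns together. If it mislabels the entries between some pair of anchor indices, its score is at most $B-2\mu\nu+N^{7/4}$. For fixed $k,\ell$, the product $\mu\nu$ grows quadratically in $N$. The score would therefore be less than $B$, a contradiction.

So the solution reproduces $L^*$ on the anchors. The rows of $L^*$ are distinct and so are its columns, which forces the anchors to occupy all $k$ row clusters and all $\ell$ column clusters. After renaming the clusters, the label matrix is $L^*$ and each anchor lies in the cluster of its index.

A row of $W$ now contributes at least $\nu|J|-n_0$ in a cluster of its own type, and at most $\nu|J|/2+n_0$ in any other cluster. Since $\nu|J|\ge5n_0$, optimality forces it to use its own type. The same holds for columns. The score is therefore at most $B+\mathrm{TOPT}$. ∎

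Finally, replace each entry of $W'$ by an $h\times h$ block of copies, and then replace each zero by an independent uniform sign. Call the resulting binary matrix $M$.

**Lemma 3.2.6.** *For a sufficiently large constant $h$, with high probability*
$$|\mathrm{OPT}(M)-h^2\,\mathrm{OPT}(W')|\le h^2D/2.$$

*Proof.* Before the zeros are replaced, the optimum is $h^2\mathrm{OPT}(W')$, by Claim 1.3.2. The number of solutions is $2^U$, where
$$U=k\ell+hm_1\log k+hn_1\log\ell=O(hN).$$
Replacing the zeros adds to each score a sum of at most $h^2m_1n_1$ independent signs. By (1), with probability at least $1-2(2/e)^U$, all these sums have absolute value at most
$$h\sqrt{2m_1n_1U}=O\big(h^{3/2}N^{3/2}/\sqrt{ab}\big).$$
Since $D=\Theta(N^{3/2}/\sqrt{ab})$, this is at most $h^2D/2$ for a large constant $h$, independent of $k$ and $\ell$. ∎

*Proof of Theorem 3.2.1.* The reduction takes polynomial time. By the lemmas, with high probability
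$$\mathrm{OPT}(M)\ge h^2\big(B+T-\tfrac32D\big)$$
in the satisfiable case, and
$$\mathrm{OPT}(M)\le h^2\big(B+T-\tfrac52D\big)$$
in the other case.

In terms of agreement, these thresholds differ by $D/(2m_1n_1)$. We can therefore distinguish the two cases by evaluating any partition whose agreement is within
$$\epsilon=\frac{D}{5m_1n_1}=\Omega\Big(\sqrt{\frac{\log k\log\ell}{N}}\Big)$$
of the optimum.

The matrix $M$ has $m=O(N/\log k)$ rows and $n=O(N/\log\ell)$ columns. Hence there is a constant $C$, independent of $k$ and $\ell$, such that
$$k^m+\ell^n\le2^{CN}\qquad\text{and}\qquad\frac{\log k\log\ell}{\epsilon^2}\le CN.$$
Take $\gamma=\eta/(2C)$. Either algorithm, repeated a constant number of times, would solve the problem of Hypothesis 1.3.4 in time $2^{\eta N/2}\mathrm{poly}(N)$. This is a contradiction. ∎

# Chapter 4. Matching Algorithms

The upper bounds below are not new, and we include them to show that Theorem 3.2.1 is tight. The second is Wulff's scheme [15], which builds on Goldreich, Goldwasser and Ron [8]. We sample only one side, as in [1].

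**Theorem 4.0.1.** *For fixed $k,\ell\ge2$, an optimal partition can be found in time $\min(k^m,\ell^n)\,\mathrm{poly}(mn)$. For $0<\epsilon<1$, a partition whose agreement is within $\epsilon$ of the optimum can be found with probability at least $2/3$ in time $2^{O(\log k\log\ell/\epsilon^2)}\mathrm{poly}(mn)$.*

*Proof.* Both algorithms try all $2^{k\ell}$ label matrices. The exact algorithm tries every assignment of one side and completes it optimally on the other side.

The approximation algorithm samples $t=\lceil18\ln(2k)/\epsilon^2\rceil$ columns with replacement and tries all $\ell^t$ assignments of the sample. For each assignment, it places every row optimally against the sample, and then places every column optimally against the rows. It returns the best partition found.

Fix an optimal solution $(f,g,L)$, and consider the trial that uses $L$ and agrees with $g$ on the sample. For a row $x$, the sample estimates the $k$ averages $\frac1n\sum_yM(x,y)L(i,g(y))$, for $i\in[k]$. By the standard maximal inequality for averages of independent variables in $[-1,1]$, the largest of the $k$ errors has expectation at most $\sqrt{2\ln(2k)/t}\le\epsilon/3$.

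The row loses at most twice this error in average score, and hence at most this error in agreement. Reassigning the columns loses nothing. The expected loss in agreement is thus at most $\epsilon/3$, and Markov's inequality finishes the proof. ∎

# Chapter 5. Conclusions

## 5.1 Conclusions and open directions

Under ETH, the single exponential algorithms for ordinary clustering have no counterpart for monochromatic bi-clustering. Under randomized Gap-ETH, and in the range of Theorem 3.2.1, both exhaustive search and search over a sample have exponents of the optimal order. In particular, for large fixed $k=\ell$, the exponent of Wulff's scheme can be improved only by a constant factor and by removing its $\log(1/\epsilon)$ term.

Chapter 3 does not cover small $\ell$, or pairs with $\ell<(\log k)^2$. It also leaves open whether the exact lower bound for fixed $k,\ell$ follows from ETH alone. The bijection gadget of Chapter 2 uses linearly many clusters, so that question seems to need a different construction.
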